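# Learning Pure Nash Equilibria in Potential Games: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartea, Chang and Penalva (2022) state that four learning algorithms converge almost surely to pure Nash equilibria of partnership games. We show that the statement is false as printed, and we prove a corrected version from textbook martingale facts. In a generic bimatrix potential game, EXP3 converges as claimed. Cross learning converges to a pure profile, which is an equilibrium if the learning rate is at most $1/n$. Frequency adjusted and synchronous Q-learning converge to a point exponentially close to a pure equilibrium. The main simplification is to exclude mixed limits by comparing two independent runs of the algorithms, with no invariant manifold.

**Keywords:** Learning in Games, Potential Games, Stochastic Approximation, Saddle Points, Market Making

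> *When can the two-armed bandit algorithm be trusted?*
>
> Lamberton, Pagès and Tarrès (2004)

## 1. Introduction

When market makers delegate their quotes to learning algorithms, the cost of liquidity depends on where those algorithms settle. Cartea, Chang and Penalva (2022), henceforth CCP, address this question with a convergence theorem, their Propositions 1 and 2. It asserts that in a two-player partnership game, Cross learning and EXP3 converge almost surely to a pure strategy Nash equilibrium. It asserts the same for frequency adjusted and synchronous Q-learning when the exploitation parameter $\tau$ is large. The proof approximates each algorithm by a differential equation and then invokes general theorems of Benaïm (1999) and Pemantle (1990).

In this paper, we give a direct proof. We do not prove the theorem as printed, because it is false. We make three corrections, and Proposition 3 shows that none of them can be dropped.

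- The game must have a potential, which symmetry does not guarantee, and degenerate payoffs must be excluded. We assume that the replicator dynamics have finitely many rest points.
- Cross learning needs a faster decay of the learning rate. We assume $\gamma_n\le 1/n$ for large $n$, and no larger multiple of $1/n$ suffices.
- The variants of Q-learning cannot approach a pure profile at finite $\tau$. Their limit lies within $e^{-c\tau}$ of a pure equilibrium.

Subject to these corrections, we cover every learning rate and every interior initial condition that CCP allow. We also cover all exact potential games with finitely many rest points, whether or not they are symmetric.

The proof has three steps. The potential rises on average, so the policies converge. Two independent runs repel each other near a mixed rest point, so the limit is not such a point. Finally, a better reply cannot die out, so the limit is an equilibrium.

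Our paper relates to three strands of literature. First, the second step is usually delegated to a nonconvergence theorem. Pemantle (1990) assumes rates of order $n^{-\alpha}$ with $1/2<\alpha\le1$ and noise in every direction. Brandière and Duflo (1996), as corrected by Raimond and Tarrès (2023), weaken the condition on the noise and keep square-summable rates. Mertikopoulos et al. (2020) allow $0<\alpha\le1$ by means of centre manifolds, and Qiu et al. (2026) use a Lyapunov–Perron construction with a random initial condition. These hypotheses do not cover all the cases needed here. Our Lemma 3 treats only hyperbolic points and bounded noise, but it allows any vanishing rate and has a one-page proof. Comparing two trajectories near a saddle is an idea of Jin et al. (2017), and indefinite quadratic forms are a classical test of instability. We have not seen the two combined for independent runs.

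Second, convergence in potential games is known for related algorithms. Héliou, Cohen and Mertikopoulos (2017) treat exponential weights with suitably tuned exploration. Leslie and Collins (2005) and Coucheney, Gaujal and Mertikopoulos (2015) obtain convergence to smoothed equilibria. Our Lyapunov functions and the linear instability of mixed equilibria are standard; see Hofbauer and Sigmund (1998) and Hofbauer and Hopkins (2005). Lemma 2 is a direct version of Corollary 6.6 in Benaïm (1999).

Finally, Lamberton, Pagès and Tarrès (2004) show that a single Cross learner can lock into an inferior action, and they identify the role of the rate $1/n$. Our counterexample for Cross learning is their construction with two players. Hopkins and Posch (2005) study the same boundary problem for Erev–Roth learning.

Section 2 puts the algorithms in a common form. Section 3 proves the corrected theorem and gives the counterexamples. Section 4 returns to market making, and Section 5 concludes. Appendix A proves the lemmas of Section 2.

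## 2. Algorithm dynamics as noisy ascent of a potential

### 2.1. Setting and intuition

Two players have $K$ actions each and expected payoffs $\Pi_1(a,b)$ and $\Pi_2(a,b)$. The game is a *potential game* if there is a matrix $A$ such that $\Pi_1(a,b)-A_{ab}$ does not depend on $a$ and $\Pi_2(a,b)-A_{ab}$ does not depend on $b$ (Monderer and Shapley, 1996). A *partnership game* is the case $\Pi_1=\Pi_2=A$.

At each iteration, the players draw actions $a$ and $b$ independently given the past. Nature then draws rewards in $[0,1]$ from a law that depends only on $(a,b)$. The reward $\pi_k$ that player one receives, or would have received, from action $k$ has mean $\Pi_1(k,b)$, and similarly for player two. Rewards may be correlated. Only Cross learning needs the upper bound to be one; for the other algorithms a different bound changes only the constants.

As in CCP, the learning rates $\gamma_n\in(0,1]$ are non-increasing and satisfy

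$$\sum_n\gamma_n=\infty,\qquad \sum_n\gamma_n^p<\infty\quad\text{for some }p\ge2. \tag{1}$$

We write $t_n=\sum_{j<n}\gamma_j$, and $\Delta$ denotes the increment from $n$ to $n+1$. The symbols $\mathbb P_n$, $\mathbb E_n$ and $\operatorname{Var}_nX=\mathbb E_n|X-\mathbb E_nX|^2$ are conditional on the history before iteration $n$. Positive constants $c,C$, and those in $O(\cdot)$, are deterministic and independent of $n$. They may change from line to line.

For a probability vector $x$, let

$$S(x)=\operatorname{diag}(x)-xx^\top .$$

This covariance matrix is positive semidefinite, and its kernel consists of the vectors that are constant on the support of $x$. To first order, each algorithm moves $x$ in the direction $S(x)g$, where $g$ is a random signal of the payoffs. This is why one argument serves all four.

### 2.2. Algorithm dynamics

Both players use the same algorithm. We describe player one, and $e_a$ denotes the $a$th unit vector.

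*Cross learning.* The action is drawn from $x$, and $\Delta x=\gamma_n\pi_a(e_a-x)$. We take $x(1)$ interior and $\gamma_1<1$, so that the trajectory is interior. Set $g=\pi_ae_a/x_a$ and $\tau=1$.

*EXP3.* Let $x=w/\sum_kw_k$ for positive weights $w$. The action is drawn from $\tilde x=(1-\gamma_n)x+\gamma_n\mathbf 1/K$, and $\Delta\ln w=\tau\gamma_ng$, where $g=\pi_ae_a/\tilde x_a$ and $\tau=1/K$. The policy $\tilde x$ has the same limits as $x$.

*Variants of Q-learning.* The action is drawn from $x_k\propto e^{\tau Q_k}$, and $\Delta Q=\gamma_ng$. With discount factor $\delta\in[0,1)$, the frequency adjusted and synchronous signals are, respectively,

$$g=\frac{\pi_a+\delta\max Q-Q_a}{x_a}\,e_a\qquad\text{and}\qquad g_k=\pi_k+\delta\max Q-Q_k\quad\text{for all }k.$$

In the frequency adjusted rule, CCP write the step $\gamma_n/x_a$ as $\alpha_n\min\{\beta/x_a,1\}$ with $\alpha_n\le1$. Every update is therefore a convex combination, and the Q-values stay in the smallest interval that contains $0$, $1/(1-\delta)$ and their initial values. If this interval has length $L$, then

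$$x_k(n)\ge e^{-\tau L}/K\qquad\text{for all }k,n. \tag{2}$$

Like CCP, we take $\beta$ small enough that the cap at one never binds.

Let $y$ be the counterpart of $x$ for player two, and let $z_n=(x(n),y(n))$. Put $\eta=0$ for Cross learning and EXP3, and $\eta=1$ for the variants of Q-learning.

**Lemma 1** *For each algorithm, $|\Delta z_n|=O(\gamma_n)$ and*

$$\mathbb E_n\big|\Delta x-\tau\gamma_nS(x)g\big|=O(\gamma_n^2),\qquad \tau S(x)\,\mathbb E_n[g\mid b]=S(x)(\tau\Pi_1e_b-\eta\ln x), \tag{3}$$

*with the corresponding formulas for player two. Hence $\mathbb E_n\Delta z_n=\gamma_nF(z_n)+O(\gamma_n^2)$, where*

$$F(x,y)=\big(S(x)(\tau\Pi_1y-\eta\ln x),\ S(y)(\tau\Pi_2^\top x-\eta\ln y)\big).$$

The field $F$ gives the replicator dynamics when $\eta=0$. When $\eta=1$ it gives the replicator-mutation dynamics, which we consider only on interior profiles. The zeros of $F$ are its *rest points*.

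### 2.3. Convergence and escape

The next two lemmas do not refer to a game. A rest point is *hyperbolic* if no eigenvalue of the Jacobian there has zero real part.

**Lemma 2** *Let $z_n$ be an adapted process in a compact subset of a Euclidean space, with $|\Delta z_n|=O(\gamma_n)$. Let $V$ be Lipschitz, and let $D\ge0$ be continuous with finitely many zeros. Almost surely on the event*

$$\mathbb E_n\Delta V(z_n)=\gamma_n\big(D(z_n)+o(1)\big),$$

*the process converges to a zero of $D$.*

**Lemma 3** *Let $z_n$ be a bounded function of the state of a possibly time-inhomogeneous Markov chain, with $|\Delta z_n|=O(\gamma_n)$ and $\mathbb E_n\Delta z_n=\gamma_nF(z_n)+O(\gamma_n^2)$. Let $F$ be $C^1$ near a hyperbolic rest point $z^*$. Let $P$ project onto the unstable subspace of the Jacobian at $z^*$ along the stable subspace. Then*

$$\mathbb P\Big(z_n\to z^*\ \text{ and }\ \liminf_n\gamma_n^{-2}\operatorname{Var}_n(P\Delta z_n)>0\Big)=0.$$

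Lemmas 1–3 are proved in Appendix A.

## 3. Asymptotic dynamics of the algorithms

In a potential game we may replace $\Pi_1$ and $\Pi_2$ by $A$ in Lemma 1, because $S$ annihilates constant vectors. Then $F=(S(x)\nabla_xV,\ S(y)\nabla_yV)$, where

$$V=\tau x^\top Ay-\eta\,(x\cdot\ln x+y\cdot\ln y).$$

The function

$$D=\nabla_xV^\top S(x)\nabla_xV+\nabla_yV^\top S(y)\nabla_yV \tag{4}$$

is non-negative and vanishes exactly at the rest points. Taylor's formula, together with (2) when $\eta=1$, gives $\mathbb E_n\Delta V(z_n)=\gamma_nD(z_n)+O(\gamma_n^2)$. By Lemma 2,

$$\text{if there are finitely many rest points, then }z_n\text{ converges to one of them almost surely.} \tag{5}$$

To identify the limit, we linearise. Let $J$ be the Jacobian of $F$ at a rest point $(x,y)$, acting on pairs of vectors that each sum to zero. Let $T$ be the subspace of those pairs $(\xi,\zeta)$ that vanish outside the supports of $x$ and $y$. The gradients of $V$ are constant on these supports, so differentiation gives

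$$J|_T=\tau M-\eta\,\mathrm{Id},\qquad M(\xi,\zeta)=\big(S(x)A\zeta,\ S(y)A^\top\xi\big). \tag{6}$$

Give $T$ the inner product $\sum_k\xi_k\xi_k'/x_k+\sum_\ell\zeta_\ell\zeta'_\ell/y_\ell$, with sums over the supports. Then $\langle M(\xi,\zeta),(\xi',\zeta')\rangle=\xi'^\top A\zeta+\xi^\top A\zeta'$, so $M$ is self-adjoint. Its spectrum is symmetric about zero, as one sees by changing the sign of $\zeta$.

When $\eta=1$, the subspace $T$ is the whole space. When $\eta=0$, the Jacobian is diagonal on the quotient by $T$. The remaining eigenvalues are then

$$\tau\big((\Pi_1y)_k-x^\top\Pi_1y\big)\qquad\text{for the actions with }x_k=0, \tag{7}$$

and their counterparts for player two.

**Lemma 4** *If $z^*$ is a hyperbolic rest point and $J|_T$ has a positive eigenvalue, then $\mathbb P(z_n\to z^*)=0$.*

**Proof** We show that player one's draw supplies the noise required by Lemma 3. Let $(\xi,\zeta)\in T$ be an eigenvector for the positive eigenvalue. By (6), it is an eigenvector of $M$ with some eigenvalue $\lambda>0$, and so $\zeta\neq0$.

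Let $f_k=\xi_k/x_k^*$ on the support of $x^*$, and $f_k=0$ elsewhere. Then $x^*\cdot f=0$ and $S(x^*)f=\xi$. Put $u=f_a-\mathbb E_nf_a$. We claim that, almost surely on $\{z_n\to z^*\}$,

$$\gamma_n^{-1}\mathbb E_n[u\,\Delta z_n]\to v:=\tau(\rho\,\xi,\ \lambda\zeta)\qquad\text{for some }\rho\ge0. \tag{8}$$

The second component follows from (3) for player two, because $\mathbb E_n[ue_a]\to\xi$ and $S(y^*)A^\top\xi=\lambda\zeta$. For the first component we compute $\mathbb E_n[ug]$. In synchronous Q-learning, $\mathbb E_n[g\mid a]$ does not depend on $a$, so $\rho=0$. In the other algorithms $g_k=0$ unless $a=k$, so

$$\mathbb E_n[ug_k]=(f_k-\mathbb E_nf_a)\,\mathbb E_ng_k,\qquad \mathbb E_nf_a\to0.$$

For Cross learning and EXP3, $\mathbb E_ng_k\to(\Pi_1y^*)_k$. On the support of $x^*$ this equals $\rho=x^{*\top}\Pi_1y^*\ge0$.

For frequency adjusted Q-learning, the differences of Q-values converge because $x$ does. Hence $\mathbb E_ng_k=c_k-(1-\delta)Q_k+o(1)$ for a real number $c_k$ determined by $z^*$. Lemma 2, applied to the process $Q_k$ with $V=-(c_k-(1-\delta)Q_k)^2$ and $D=-2(1-\delta)V$, gives $\mathbb E_ng_k\to0$. Thus $\rho=0$, and (8) is proved.

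The stable vectors in $T$ are orthogonal to $(\xi,\zeta)$, whereas $\langle v,(\xi,\zeta)\rangle>0$. Therefore $Pv\ne0$. Since $u$ is bounded and centred, (8) and the Cauchy–Schwarz inequality give $\liminf\gamma_n^{-2}\operatorname{Var}_n(P\Delta z_n)>0$. Lemma 3 completes the proof. □

### 3.1. Replicator dynamics

We call a game *nondegenerate* if its replicator dynamics have finitely many rest points. These are the profiles at which each player is indifferent among the actions she uses. Almost every potential is nondegenerate, as we check in Section 3.3.

**Lemma 5** *At every rest point of the replicator dynamics of a nondegenerate potential game, $M$ is invertible on $T$ and the numbers in (7) are nonzero.*

**Proof** Let $X$ and $Y$ be the supports. Let $X'$ be either $X$ or $X\cup\{k\}$, where $k$ is an action for which (7) vanishes. Suppose that $\xi\ne0$ is supported on $X'$, sums to zero, and satisfies $S(y)A^\top\xi=0$. For a suitable sign of $\xi$, the profile $(x+s\xi,y)$ is then a rest point for all small $s>0$, which is impossible.

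Hence $\xi\mapsto S(y)A^\top\xi$ is injective, and counting dimensions gives $|X'|\le|Y|$. The same argument for player two gives injectivity of the other block of $M$ and $|Y|\le|X|$. Thus $X'=X$, and the case of player two is symmetric. □

**Proposition 1** *In a nondegenerate potential game, for every learning rate that satisfies (1) and every interior initial condition, the following hold almost surely.*

*1.1 The policies of EXP3 converge to a pure strategy Nash equilibrium.*

*1.2 The policies of Cross learning converge to a pure profile. If $\gamma_n\le1/n$ for all large $n$, this profile is a Nash equilibrium.*

**Proof** By (5), the policies converge to a rest point, which is hyperbolic by Lemma 5. At a rest point that is not pure we have $T\neq0$. There $M$ is invertible with symmetric spectrum, so it has a positive eigenvalue. By Lemma 4, the limit is pure. It remains to exclude a limit at which a player, say player one, has a strictly better reply.

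*EXP3.* The increment of $\ln w_k$ lies in $[0,1]$ and has conditional mean $\tau\gamma_n(\Pi_1y)_k+O(\gamma_n^2)$. Its conditional variance is therefore $O(\gamma_n)$. Since $\sum_n\gamma_n/t_{n+1}^2<\infty$, the martingale strong law gives

$$\ln w_k(n)=\tau\sum_{j<n}\gamma_j\,(\Pi_1y(j))_k+o(t_n). \tag{9}$$

Thus, if one action eventually earns less than another by a fixed margin, its probability tends to zero. This proves 1.1.

*Cross learning.* Suppose that action $k$ is a strictly better reply at a pure profile $z^*$. Choose $c\in(0,1]$ and a neighbourhood $B$ of $z^*$ on which $(\Pi_1y)_k-x^\top\Pi_1y\ge c$. While $z_n\in B$,

$$\mathbb E_n\Delta x_k\ge c\gamma_nx_k,\qquad \mathbb E_n(\Delta x_k)^2\le\gamma_n^2x_k,\qquad|\Delta x_k|\le\gamma_n.$$

Fix $N$. Because $e^{-s}\le1-s+s^2$ for $|s|\le1$, the process $\exp(-cx_k(n)/\gamma_N)$, $n\ge N$, is a supermartingale until $z_n$ leaves $B$.

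Let $G$ be the event that $z_n\to z^*$ and $z_n\in B$ for all $n\ge N_0$. On $G$ this supermartingale tends to one, so

$$\mathbb P_N(G)\le\exp\big(-cx_k(N)/\gamma_N\big)\qquad\text{for }N\ge N_0.$$

The assumption on the learning rate gives $x_k(N)\ge x_k(1)\prod_{n<N}(1-\gamma_n)\ge c'/N\ge c'\gamma_N$ for large $N$. Hence $\mathbb P_N(G)$ is bounded away from one. By Lévy's zero–one law $\mathbb P_N(G)\to\mathbf 1_G$, so $\mathbb P(G)=0$ for every $N_0$. □

### 3.2. Replicator-mutation dynamics

When $\eta=1$, the rest points are the *logit equilibria*, given by $x_k\propto e^{\tau(Ay)_k}$ and $y_\ell\propto e^{\tau(A^\top x)_\ell}$.

**Proposition 2** *For every nondegenerate potential game there are $c,\tau_0>0$ with the following property. Let $\tau\ge\tau_0$ and let the learning rate satisfy (1). From any initial Q-values, the policies of frequency adjusted and of synchronous Q-learning converge almost surely to a logit equilibrium within $e^{-c\tau}$ of a pure strategy Nash equilibrium.*

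**Proof** In a logit equilibrium, an action that falls short of the best payoff by $\epsilon$ has probability at most $e^{-\epsilon\tau}$. Hence, as $\tau\to\infty$, the logit equilibria accumulate only at the finitely many Nash equilibria.

Let $z$ be a logit equilibrium near a Nash equilibrium $z^*$. By Lemma 5, the actions unused at $z^*$ are strictly inferior. Thus $z$ is within $O(e^{-c\tau})$ of a profile $\bar z$ with the same supports as $z^*$. If $z^*$ is pure, then $\bar z=z^*$.

Regard $M$ as a matrix on $\mathbb R^{2K}$ whose entries are polynomials in the profile. The range of $M(\bar z)$ lies in the subspace $T$ of $z^*$. Its characteristic polynomial is therefore $\lambda^r\chi_{\bar z}(\lambda)$, where $r=2K-\dim T$ and $\chi_{\bar z}$ is the characteristic polynomial on $T$. Every eigenvalue of $M(z)$ thus satisfies

$$\lambda^r\chi_{\bar z}(\lambda)=O(e^{-c\tau}).$$

Since $\chi_{z^*}(0)\ne0$ by Lemma 5, each eigenvalue is either exponentially small or bounded away from zero. For large $\tau$ none equals $1/\tau$, so $z$ is hyperbolic by (6).

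The logit equilibria are therefore isolated. They form a compact set, so there are finitely many, and (5) applies. If $z^*$ is not pure, then $M(z^*)$ has a positive eigenvalue. By continuity, $M(z)$ has an eigenvalue above $1/\tau$, and Lemma 4 excludes $z$ as a limit. Every remaining limit is within $O(e^{-c\tau})$ of a pure equilibrium, and decreasing $c$ absorbs the constant. □

### 3.3. Why the corrections are needed

CCP introduce their games through the symmetry condition $\Pi_1=\Pi_2^\top$ and identify them with partnership games. The two classes differ, and the printed theorem fails for both.

**Proposition 3**

*3.1 There is a symmetric game with no pure Nash equilibrium.*

*3.2 There is a symmetric partnership game in which all four algorithms remain at the uniform policies.*

*3.3 Let $\gamma_n=\gamma_1n^{-\alpha}$ with $\alpha,\gamma_1\in(0,1)$, or let $\gamma_n=C/(n+C)$ with $C>1$. There is a nondegenerate symmetric partnership game in which Cross learning, from every interior initial condition, converges with positive probability to strictly dominated actions.*

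*3.4 For finite $\tau$ and $K\ge2$, neither variant of Q-learning converges to a pure profile.*

**Proof** For 3.1, take rock–paper–scissors. For 3.2, take zero rewards, uniform initial policies and zero initial Q-values. Statement 3.4 follows from (2).

For 3.3, choose $r\in(0,1)$ with $\sum_ne^{-rt_n}<\infty$. Give both players the deterministic reward

$$A=\begin{pmatrix}r&(1+r)/2\\(1+r)/2&1\end{pmatrix}.$$

Action 1 is strictly dominated, so the only rest points are the four pure profiles. As long as both players have chosen only action 1, each chooses action 2 with probability at most $s\,e^{-rt_n}$, where $s=\max\{x_2(1),y_2(1)\}<1$. They therefore choose action 1 forever with probability at least $\prod_n(1-se^{-rt_n})^2>0$. On that event both policies converge to action 1. □

In particular, a small initial learning rate does not rescue the claim for Cross learning.

Nondegeneracy excludes only a null set of potentials, even among symmetric ones. Take any $(m+1)\times m$ submatrix of $A$ or $A^\top$ and append a column of ones. The determinant is a polynomial in $A$. It is nonzero at $A_{k\ell}=1/(k+\ell)$, because a nontrivial combination of a constant and $m$ functions $k\mapsto1/(k+\ell)$ has at most $m$ zeros. When all these determinants are nonzero, the two supports of a rest point have equal size. Two rest points cannot then share their supports, since moving one player's strategy along the line through them would give a rest point with supports of unequal size.

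## 4. Market making with algorithms

In the two-player market making game of CCP, offers lie on the grid $\{\vartheta,2\vartheta,\dots,2\}$. An offer $a$ against $b$ has expected payoff $\Pi(a,b)=a/(1+e^{\mu(a-b)})$, where $\mu>1$. CCP bound the symmetric equilibria by

$$L^*=\frac{2\vartheta}{e^{\mu\vartheta}-1},\qquad U^*=\frac{2\vartheta}{1-e^{-\mu\vartheta}}=L^*+2\vartheta.$$

This game need not have a potential. A symmetric game has one exactly when $\Pi(a,b)-\Pi(b,a)$ sums to zero around every cycle of actions. For three offers $a<b<b'$, this sum tends to $b$ as $\mu\to\infty$. Nevertheless, iterated dominance in the manner of Milgrom and Roberts (1990) recovers the conclusion of CCP for EXP3.

**Proposition 4** *If $L^*$ is not a multiple of $\vartheta$ and (1) holds, the policies of EXP3 converge almost surely to a symmetric pure Nash equilibrium with offer in $[L^*,U^*]$.*

**Proof** Let $R=e^{\mu(a-b)}$. Cross-multiplication gives

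$$\Pi(a+\vartheta,b)>\Pi(a,b)\iff a(e^{\mu\vartheta}-1)<\vartheta(1+1/R),$$
$$\Pi(a-\vartheta,b)>\Pi(a,b)\iff a(1-e^{-\mu\vartheta})>\vartheta(1+1/R).$$

The first inequality holds if $a<L^*$ and $b\ge a$. The second holds if $a>U^*$ and $b\le a$. Equation (9) does not require a potential. Applying it repeatedly to the lowest and highest remaining offers shows that the probability of offers outside $[L^*,U^*]$ tends to zero.

Since $0<L^*<2$, one or two offers remain. If one remains, the policies converge to it, and it is an equilibrium by (9). If two remain, the same comparisons at $R=1$ show that each is a strict best reply to itself. The reduced game is a symmetric $2\times2$ coordination game, so it has a potential and five rest points.

Extend that potential by zeros, define $V$ from it, and add the total probability of the eliminated offers to the function $D$ in (4). Lemma 2 gives convergence to one of the five rest points, and (9) excludes the two asymmetric ones. At the mixed rest point the numbers in (7) are negative, because each eliminated offer is worse than its neighbour towards $[L^*,U^*]$. Lemma 4 uses the potential only on the supports, so it excludes this point too. □

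## 5. Discussion and conclusions

We proved a corrected form of the convergence theorem of CCP with one argument for all four algorithms. The proof works with the discrete process throughout. It needs no continuous-time interpolation, no theory of limit sets and no invariant manifold. Its probabilistic inputs are Hoeffding's lemma, the Borel–Cantelli lemma, and the basic inequalities and limit theorems for martingales.

Three questions are outside our results. We do not classify the degenerate games in which convergence to a pure equilibrium survives. Our condition on the rate for Cross learning has the best constant, but we do not claim that it is necessary in a given game. Finally, for market making games without a potential, we treat only EXP3.

## Appendix A. Proofs

### Proof of Lemma 1

For Cross learning, $\Delta x=\gamma_nS(x)g$ exactly. The other algorithms replace $x_k$ by $x_ke^{\theta_k}/\sum_\ell x_\ell e^{\theta_\ell}$, where $\theta=\tau\gamma_ng$ is bounded. Expanding the exponentials and using $(\sum_kx_k|\theta_k|)^2\le\sum_kx_k\theta_k^2$ gives, uniformly in $x$,

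$$\Delta x=S(x)\theta+O\Big(\sum_kx_k\theta_k^2\Big).$$

For the variants of Q-learning, $|\theta|=O(\gamma_n)$ by (2). For EXP3 we have $0\le\theta_a\le1$, and $x_a\le2\tilde x_a$ once $\gamma_n\le1/2$. Hence $x_a\theta_a^2\le x_a\theta_a=O(\gamma_n)$ and

$$\mathbb E_n[x_a\theta_a^2]\le\tau^2\gamma_n^2\sum_k x_k/\tilde x_k=O(\gamma_n^2).$$

This proves the bound on $|\Delta z_n|$ and the first formula in (3).

Since $a$ and $b$ are conditionally independent, $\mathbb E_n[g\mid b]$ equals $\Pi_1e_b$ when $\eta=0$, and $\Pi_1e_b+(\delta\max Q)\mathbf 1-Q$ when $\eta=1$. The vector $\tau Q-\ln x$ is constant, which gives the second formula. Averaging over $b$, whose law is $y+O(\gamma_n)$, gives the drift. □

### Proof of Lemma 2

Write $\Delta V(z_j)-\mathbb E_j\Delta V(z_j)=\gamma_jU_j$, where $|U_j|\le C$. Fix $\epsilon>0$ and $n$, and put $s=2\epsilon/(C^2\gamma_n)$. For $j\ge n$, Hoeffding's lemma gives

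$$\mathbb E_je^{-s\gamma_jU_j}\le e^{s^2C^2\gamma_j^2/2}\le e^{s\epsilon\gamma_j}.$$

Thus $\exp\big(-s\sum_{n\le j<m}\gamma_j(U_j+\epsilon)\big)$ is a supermartingale in $m$. The probability that it ever exceeds $e^{s\epsilon}$ is at most $\exp(-2\epsilon^2/(C^2\gamma_n))$, which is summable by (1). By the Borel–Cantelli lemma, almost surely on the stated event, for every $\epsilon>0$ and all large $n$,

$$V(z_m)-V(z_n)\ge\sum_{n\le j<m}\gamma_j\big(D(z_j)-2\epsilon\big)-\epsilon\qquad\text{for all }m>n. \tag{A.1}$$

Suppose that $V(z_n)$ does not converge. Strictly between its lower and upper limits, choose a closed interval of positive length that contains no value of $V$ at a zero of $D$. By compactness, $D$ is bounded away from zero while $V$ lies in this interval. The steps tend to zero, so at arbitrarily late times $V(z_n)$ falls by half the length of the interval without leaving it. This contradicts (A.1) for small $\epsilon$. Hence $V(z_n)$ converges.

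Now suppose that $D$ is positive at a cluster point, so that $D\ge c$ on a ball of radius $2r$ around it. Take a large $n$ with $z_n$ within $r$ of the point, and let $m$ be the first index with $t_m-t_n\ge r/C$, where $|\Delta z_j|\le C\gamma_j$. Then $z_j$ is in the ball for $n\le j<m$, and (A.1) gives $V(z_m)-V(z_n)\ge(c-2\epsilon)r/C-\epsilon$. For small $\epsilon$, this contradicts the convergence of $V(z_n)$.

All cluster points are therefore zeros of $D$. There are finitely many of these and the steps tend to zero, so $z_n$ converges. □

### Proof of Lemma 3

Suppose the claim fails. We construct two independent runs that both converge to $z^*$ with high probability, and show that their difference cannot tend to zero.

**Step 1: a quadratic form that grows.** Let $J$ be the Jacobian at $z^*$. Choose an inner product for which the stable and unstable subspaces are orthogonal, and $\langle d,Jd\rangle$ is negative definite on the first and positive definite on the second. A rescaled real Jordan basis provides one.

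Choose $\sigma>0$ such that, with positive probability, $z_n\to z^*$ and $\operatorname{Var}_n(P\Delta z_n)\ge2\sigma\gamma_n^2$ for all large $n$. Choose $\kappa>0$ such that $\kappa\operatorname{Var}_n(\Delta z_n)\le\sigma\gamma_n^2$ always, and set

$$q(d)=|Pd|^2-\kappa|d-Pd|^2.$$

Then $\langle\nabla q(d),Jd\rangle\ge2c|d|^2$. Since $F$ is $C^1$, there is a ball $B$ around $z^*$ on which $F$ is Lipschitz and

$$\langle\nabla q(z-z'),F(z)-F(z')\rangle\ge c|z-z'|^2. \tag{A.2}$$

**Step 2: two runs.** Call a run *trapped from $N$* if it converges to $z^*$ and, for all $n\ge N$, satisfies $z_n\in B$ and $\operatorname{Var}_n(P\Delta z_n)\ge2\sigma\gamma_n^2$. For some $N$ this event has positive probability, and it increases with $N$. By Lévy's zero–one law, there are arbitrarily late times $N$, and states at those times, from which its probability is arbitrarily close to one.

Fix $\epsilon\in(0,1/2)$ and start two independent runs $z_n,z_n'$ from such a state. Let $G$ be the event that both are trapped from $N$. From now on we condition on the joint history. Put

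$$d_n=z_n-z_n',\qquad h_n=\mathbb P_n(G).$$

Then $d_N=0$, and we may assume $h_N\ge1-\epsilon^2$. The constants below do not depend on $\epsilon$ or $N$.

On $\{h_n>0\}$, both runs are in $B$ and satisfy the variance bound at time $n$. Their increments are conditionally independent, so $\mathbb E_nq(\Delta d_n)\ge2\sigma\gamma_n^2+q(\mathbb E_n\Delta d_n)$. Together with $\Delta q(d_n)=\langle\nabla q(d_n),\Delta d_n\rangle+q(\Delta d_n)$ and (A.2), this gives

$$\mathbb E_n\Delta q(d_n)\ge c\gamma_n|d_n|^2-C\gamma_n^2|d_n|+2\sigma\gamma_n^2-C\gamma_n^2(|d_n|+\gamma_n)^2.$$

Use $C|d_n|\le\sigma+C'|d_n|^2$ and take $N$ large. Expanding $|d_n+\Delta d_n|^2$ as well, we obtain, on $\{h_n>0\}$,

$$\mathbb E_n\Delta q(d_n)\ge c\big(\gamma_n|d_n|^2+\gamma_n^2\big),\qquad \mathbb E_n\Delta|d_n|^2\le C\big(\gamma_n|d_n|^2+\gamma_n^2\big). \tag{A.3}$$

**Step 3: restriction to $G$.** With all sums over $N\le j<n$, define

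$$m_n=\mathbb E\big[\mathbf 1_G|d_n|^2\big]=\mathbb E\big[h_n|d_n|^2\big],\qquad b_n=\sum(\gamma_jm_j+\gamma_j^2),\qquad r_n^2=\sum\gamma_j^2(m_j+\gamma_j^2).$$

Let $X_n$ be either $q(d_n)$ or $|d_n|^2$. Then $X_N=0$, $|\Delta X_j|\le C\gamma_j(|d_j|+\gamma_j)$, and

$$\mathbb E[\mathbf 1_GX_n]=\sum\mathbb E[h_{j+1}\Delta X_j]=\sum\mathbb E[h_j\,\mathbb E_j\Delta X_j]+\sum\mathbb E[\Delta h_j\,\Delta X_j]. \tag{A.4}$$

To bound the last sum, write $\Delta h_j=(\Delta\sqrt{h_j})(\sqrt{h_j}+\sqrt{h_{j+1}})$. Since $h$ is a martingale in $[0,1]$, the process $\sqrt h$ is a supermartingale, and

$$\mathbb E_j(\Delta\sqrt{h_j})^2=-2\sqrt{h_j}\,\mathbb E_j\Delta\sqrt{h_j}\le-2\,\mathbb E_j\Delta\sqrt{h_j}.$$

Summing and using $\sqrt{h_n}\ge h_n$ gives $\sum\mathbb E(\Delta\sqrt{h_j})^2\le2(1-h_N)\le2\epsilon^2$. Moreover,

$$\sum\mathbb E\big[(\sqrt{h_j}+\sqrt{h_{j+1}})^2(\Delta X_j)^2\big]\le C\sum\gamma_j^2\,\mathbb E\big[h_j(|d_j|+\gamma_j)^2\big]\le Cr_n^2.$$

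By the Cauchy–Schwarz inequality, the last sum in (A.4) is at most $C\epsilon r_n$ in absolute value. Since $\mathbb Eh_j\ge1/2$, (A.3) and (A.4) yield

$$\mathbb E[\mathbf 1_Gq(d_n)]\ge cb_n-C\epsilon r_n,\qquad m_n\le C(b_n+r_n). \tag{A.5}$$

**Step 4: the contradiction.** The sequences $b_n$ and $r_n$ increase, so the second inequality in (A.5) gives

$$r_n^2\le\Big(\sum\gamma_j^2\Big)\max_{N\le j<n}(m_j+\gamma_j^2)\le Cb_n(b_n+r_n).$$

Hence $r_n\le Cb_n$. For small $\epsilon$, the first inequality in (A.5) now gives

$$\mathbb E[\mathbf 1_Gq(d_n)]\ge\tfrac c2\,b_n\ge\tfrac c2\,\gamma_N^2>0\qquad\text{for all }n>N.$$

But $d_n\to0$ on $G$, so the left side tends to zero by bounded convergence. □
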